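# The Price of Group-Wise Adaptation in Online Multiclass Multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Morgenstern, Roth and Zhang showed that online multicalibration can adapt to the affine dimension of the unobserved outcome means. We determine how far this adaptation can be localized to individual groups. Fix the number of classes $n=d+1$. A group with $T_g$ rounds and means of affine dimension $s_g$ can be calibrated to error $\widetilde O(T_g^{(s_g+1)/(s_g+2)})$ when it is served alone. We prove that serving all groups at once over $T$ rounds costs a factor of $\widetilde\Theta(T^{d/(6d+4)})$, which is $T^{1/10}$ for binary outcomes. The lower bound holds even if only groups with i.i.d. outcomes are owed a guarantee and each round lies in at most two groups. For those groups the cost disappears if the learner is told which ones they are. More generally, we characterize, up to logarithmic factors, all attainable guarantees that depend on a group's size and affine dimension. Dimension alone can be localized at logarithmic cost, for any number of classes.

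## 1 Introduction

Suppose that a forecaster assigns probabilities to $n$ possible diagnoses for each patient in a sequence. Multicalibration asks that these probabilities agree with the observed frequencies inside each of many overlapping groups of patients (Hébert-Johnson et al., 2018). Against an adversary, the optimal cumulative error over $T$ rounds has order $T^{(d+1)/(d+2)}$ up to logarithms, where $d=n-1$.

Huang et al. (2026b) showed that easier sequences permit much smaller error. If the conditional outcome means span an affine space of dimension $s$, their forecaster has error
$$\widetilde O\big(n^{1/(s+2)}T^{(s+1)/(s+2)}\big).$$
It does not need to know $s$ or the space, and knowing them would not improve the rate.

Both $s$ and $T$ in this bound describe the whole population. A small group with i.i.d. outcomes receives the same bound as a large group with adversarial outcomes. Running the same algorithm on the small group alone would give it error of order the square root of its own size. We call the error obtained by serving a group alone its *standalone rate*. For external regret, sleeping-experts algorithms give all groups their standalone rates simultaneously (Blum and Mansour, 2007; Blum and Lykouris, 2020). It is natural to hope for the same here:

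> *Can one forecaster give every group the calibration error warranted by that group's own size and that group's own geometry?*

The answer is no. For fixed $d$, the best factor by which one forecaster can approximate all standalone rates is
$$\widetilde\Theta\big(T^{d/(6d+4)}\big)$$
(Theorem 1). The exponent is $1/10$ for binary outcomes and tends to $1/6$ as $d$ grows.

The entire factor is forced by i.i.d. groups. This may be unexpected, because two overlapping i.i.d. groups have the same mean and so want the same forecast. Indeed, a learner who is told which groups are i.i.d. can give each of them its standalone rate (Remark 1). The factor is a price of adaptation, caused by the means being unobserved.

Here is the binary construction, with logarithms ignored. Arrange the rounds in an array with $T^{1/5}$ rows and $T^{4/5}$ columns, and make every row and column a group. Give row $i$ the mean $1/2+iT^{-3/10}$. The rows are i.i.d., and a forecaster that comes within a factor $T^{1/10}$ of their standalone rates must use different forecasts on different rows. Along a column, the means vary by only $T^{-1/10}$, the inverse square root of its length. The forecaster therefore cannot reliably notice if one column is replaced by fair coin flips. That column is now i.i.d., but its rounds still receive distinct forecasts, so its error is linear in its size.

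The construction extends to any two group sizes and any two affine dimensions (Theorem 2). We then show that these pairwise conflicts are the only obstructions (Theorem 3).

The matching algorithm has two stages. The first produces fine auxiliary forecasts that stay near the unknown affine hull of each group's means. The second rounds them to a small set of announced values. It admits a new value only when enough rounds have asked for it, and it demands more rounds in regions where some group might already see too many values. The same first stage shows that $s$ can be replaced by each group's own dimension for every $n$, provided the bound keeps the full horizon $T$ (Theorem 4).

### 1.1 Related work

**Adaptive calibration.** The closest work is Huang et al. (2026b), whose model and benchmark we use. It follows their study of the binary case (Huang et al., 2026a). Both papers bound the largest error among the groups. We study the errors of the individual groups, and the tradeoffs between them. Noarov et al. (2025) bound the bias on each conditioning event in terms of that event's frequency. Our first stage has a guarantee of this kind. It does not by itself give standalone rates, since it leaves open how many distinct forecasts a group receives.

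**Lower bounds for calibration.** Collina et al. (2026) prove the binary $\widetilde\Omega(T^{2/3})$ bound for multicalibration, and Huang et al. (2026b) extend it to each affine dimension. We borrow two ideas from Collina et al.: Walsh groups force accurate forecasts, and using many forecasts forces noise. Lemma 4 proves the versions we need. Those lower bounds remain valid when the learner knows the means, whereas our bound for i.i.d. groups does not. Hu et al. (2026) study a different tradeoff, between calibration and Brier score. Fishelson and Mohri (2026) and Tang (2026) study high-dimensional calibration without groups.

**Prices of adaptation.** Transferring a guarantee between two statistically close instances is the standard route to lower bounds in adaptive estimation (Lepski, 1990; Brown and Low, 1996). The quantity we transfer is the number of distinct forecasts. Our characterization is in the spirit of Pareto regret frontiers (Koolen, 2013; Lattimore, 2015).

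**Algorithmic tools.** The first stage is randomized defensive forecasting (Vovk and Shafer, 2005). The second uses exponential prices, as in online routing (Awerbuch et al., 1993). The rounding rule for Theorem 4 is related to online facility location (Meyerson, 2001) and uses the sample threshold of Huang et al. (2026b).

## 2 Problem and results

### 2.1 Group-wise calibration error

Let $\Delta$ be the probability simplex in $\mathbb R^n$, with $n=d+1\ge2$, and let $T\ge2$. On round $t$ the learner sees a context $x_t$, commits to a distribution over $\Delta$, and privately draws a forecast $p_t$ from it. The adversary chooses $y_t\in\Delta$, which the learner then observes.

Let $\mathcal F_t^-$ contain everything determined before the draw. The learner's fresh randomness is conditionally independent of $y_t$ given $\mathcal F_t^-$. The conditional mean is $\mu_t=\mathbb E[y_t\mid\mathcal F_t^-]$.

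The learner knows a finite family $\mathcal G$ of $\{0,1\}$-valued functions of the context. We write $t\in g$ when $g(x_t)=1$, and define
$$\operatorname{Err}_g=\sum_v\Big\|\sum_{t\in g:\,p_t=v}(y_t-v)\Big\|_1,\qquad N_{g,v}=|\{t\in g:p_t=v\}|.$$
The usual multicalibration error is $\max_g\operatorname{Err}_g$. Groups with no rounds have zero error and are ignored.

**Definition 1 (Type of a group).** Let $T_g=|\{t:t\in g\}|$ and $s_g=\operatorname{affdim}\{\mu_t:t\in g\}$. For $0\le s\le d$ and $m\in[T]$, the group has *type* $(s,m)$ if $s_g\le s$ and $T_g\le m$.

Our upper bounds hold against adaptive adversaries, with types determined by the realized history. Our lower bounds use *product instances*: $x_t=t$, and the outcomes are independent vertices of $\Delta$ whose means are fixed in advance. On a product instance, $s_g=0$ says that the outcomes in $g$ are i.i.d.

Write $L=\log(eTn|\mathcal G|/\delta)$ for a failure probability $\delta\in(0,1)$, and $L_T=\log(eT)$. Distances are in $\ell_1$. Constants may depend on $d$, except in Theorem 4, Lemma 1 and their proofs, where they are universal.

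### 2.2 The price of standalone rates

**Theorem 1 (Optimal approximation of standalone rates).** *Let $\rho_\star=T^{d/(6d+4)}$.*

*(i) There is a family of groups, with each round in at most two of them, for which the following holds. If a forecaster satisfies $\mathbb E\operatorname{Err}_g\le\rho\sqrt{T_g}$ on every product instance and for every group with $s_g=0$, then*
$$\rho\ge c\,\rho_\star/L_T^{2+d/2}.$$

*(ii) For every $\mathcal G$ there is a forecaster such that, against every adversary, with probability at least $1-\delta$,*
$$\operatorname{Err}_g\le CL^3\rho_\star\,T_g^{(s_g+1)/(s_g+2)}\qquad\text{for all }g\in\mathcal G.$$

**Remark 1 (Knowing the i.i.d. groups).** Suppose that the learner is told which groups of a product instance have $s_g=0$, but not their means. It can then give all of them error $O(L\sqrt{T_g})$ with probability at least $1-\delta$. Appendix E gives the proof.

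### 2.3 All attainable guarantees

Theorem 1 is one case of a general tradeoff. A group with $m$ rounds can hide deviations of size $m^{-1/2}$ from an $s$-dimensional affine space. Its error depends on how many forecasts the other groups can force into that neighborhood.

**Definition 2 (Crowding number).** For $w>0$, let
$$P_{s,u}(m,w)=\max\Big\{1,\frac1w\Big\}^{\min\{s,u\}}\max\Big\{1,\frac1{w\sqrt m}\Big\}^{\max\{u-s,0\}},$$
$$K_{s,u}(m,M,w)=\min\Big\{m,\ P_{s,d}(m,w),\ \frac TM\,P_{s,u}(m,w)\Big\}.$$

Up to constants, $P_{s,u}$ counts the $w$-separated points that one $u$-dimensional affine space can place in the neighborhood. The three terms of $K_{s,u}$ are the number of rounds in the group, the room in its neighborhood, and the number of points supplied by $T/M$ disjoint groups of type $(u,M)$.

**Theorem 2 (Lower bound for two types).** *Fix types $(s,m)$ and $(u,M)$, and let $w\ge1/T$. There is a family of $O(T^2)$ groups with the following property. Suppose a forecaster satisfies $\mathbb E\operatorname{Err}_g\le wM$ on every product instance and for every group of type $(u,M)$. Then on some product instance, some group $h$ of type $(s,m)$ has*
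$$\mathbb E\operatorname{Err}_h\ge\frac{c\sqrt{m\,K_{s,u}(m,M,w)}}{L_T^{2+d/2}}.$$
*When $s=u=0$, each round lies in at most two groups.*

Two special cases illustrate the bound.

- For fixed $0<\alpha<\beta<1$, no forecaster gives i.i.d. groups of size at most $T^\alpha$ error $\widetilde O(T^{\alpha/2})$ while giving those of size at most $T^\beta$ error $\widetilde O(T^{\beta/2})$. Thus restricting attention to groups larger than $T^{0.99}$ does not restore standalone rates.
- Every forecaster with worst-case error $\widetilde O(T^{(d+1)/(d+2)})$, including that of Huang et al. (2026b), can be made to incur error $\widetilde\Omega(m)$ on an i.i.d. group of size $m\asymp T^{2d/(d+2)^2}$. This is the case $s=0$ and $(u,M)=(d,T)$.

A *profile* is a list $f=(f_0,\ldots,f_d)$ of nondecreasing functions on $[T]$ with $f_s(m)\ge\sqrt m$. It requests error $f_s(m)$ for every group of type $(s,m)$. The error that these requests force through Theorem 2 is described by
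$$f_s^\sharp(m)=\max_{0\le u\le d,\ M\in[T]}\sqrt{m\,K_{s,u}\big(m,M,f_u(M)/M\big)}.$$

**Theorem 3 (Upper bound for every profile).** *For every profile $f$ and family $\mathcal G$, there is a forecaster with the following guarantee against every adversary. With probability at least $1-\delta$, for all $(s,m)$, every group of type $(s,m)$ satisfies*
$$\operatorname{Err}_g\le CL^3\Big(f_s(m)+\max_{k\le m}f_s^\sharp(k)\Big).$$

**Corollary 1 (Characterization).** *Fix $d$. A sequence of profiles, indexed by $T$, can be attained in expectation up to factors polylogarithmic in $T|\mathcal G|$ if and only if $\max_{s,m}f_s^\sharp(m)/f_s(m)$ is at most polylogarithmic in $T$.*

*Proof.* Sufficiency is Theorem 3 with $\delta=1/T$. For necessity, suppose $\lambda f$ is attained for families of size $O(T^2)$, where $\lambda\ge1$. Replacing $w$ by $\lambda w$ divides $K_{s,u}$ by at most $\lambda^d$. Theorem 2 therefore gives $f^\sharp\le C\lambda^{1+d/2}L_T^{2+d/2}f$. ∎

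Theorems 1–3 do not determine the dependence on a growing number of classes. Our last result holds uniformly in $n$.

**Theorem 4 (Localizing the dimension alone).** *For $T\ge n\ge2$ and every $\mathcal G$, there is a forecaster such that, against every adversary, with probability at least $1-\delta$,*
$$\operatorname{Err}_g\le CL^3\,n^{1/(s_g+2)}\,T^{(s_g+1)/(s_g+2)}\qquad\text{for all }g\in\mathcal G.$$

This bound applies to a low-dimensional group even when the population's means span the whole simplex. Our forecasters use polynomially many real operations for fixed $n$. Unlike the algorithm of Huang et al. (2026b), they are not polynomial in $n$.

## 3 The algorithm

On each round the algorithm draws an auxiliary forecast $q_t$ and announces a rounded version $p_t$. Both lie in the grid
$$Q=\{q\in\Delta:n^2Tq\in\mathbb Z^n\}.$$
Every point of $\Delta$ is within $1/(nT)$ of $Q$. A *flat* is an affine subspace, and a *grid flat* is the affine hull of a nonempty subset of $Q$.

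### 3.1 Auxiliary forecasts

A *rounding scheme* specifies maps $R_t:Q\to Q$, where $R_t$ is determined by $q_1,\ldots,q_{t-1}$. The announced forecast is $p_t=R_t(q_t)$.

**Lemma 1 (Reduction to rounding).** *Fix a rounding scheme and $s_{\max}\le d$. Let*
$$\Lambda=C\big((s_{\max}+1)\,n\log(nT)+\log(|\mathcal G|/\delta)\big).$$
*The learner can draw $q_1,\ldots,q_T$ so that, with probability at least $1-\delta$, the following hold for every $g\in\mathcal G$.*

*(a) $\displaystyle\operatorname{Err}_g\le\sum_{t\in g}\|p_t-q_t\|_1+\sum_v\sqrt{\Lambda N_{g,v}}$.*

*(b) If $s_g\le s_{\max}$, some grid flat $F$ of dimension at most $s_g$ satisfies $\displaystyle\sum_{t\in g}\operatorname{dist}(q_t,F)^2\le\Lambda$.*

The proof is in Appendix A. What remains is a deterministic problem. We must round a stream of points so that every subsequence lying near a flat is moved little and receives few distinct values.

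### 3.2 Opening cells

Fix a profile $f$. We run one *layer* for each pair $(u,M)$, where $0\le u\le d$ and $M\le T$ is a power of two. The layer has resolution $w=f_u(M)/M$.

**Cells and tubes.** Partition $Q$ into *cells* using axis-parallel cubes of side $w$ in the first $d$ coordinates. Each cell has diameter at most $2dw$. Fix a representative point in each nonempty cell.

For each $0\le s\le d$, each grid flat $F$ of dimension at most $s$, and each $k\in[T]$, the *tube* $B=B(s,F,k)$ consists of the cells containing a point within $2/\sqrt k$ of $F$. Its budget is
$$b_B=\frac TM\,P_{s,u}(k,w)\ge1.$$
Let $\mathcal B$ be the indexed family of tubes. Then $\log|\mathcal B|=O(L_T)$.

**Prices.** Initially every cell is closed. If $o_B$ cells of $B$ are currently open, define the weight of $B$ and the price of a cell $z$ by
$$\omega_B=\frac1{|\mathcal B|}\Big(1+\frac1{b_B}\Big)^{o_B},\qquad \operatorname{price}(z)=\sum_{B\ni z}\frac{\omega_B}{b_B}.$$

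**Algorithm 1 (Round $t$).**

1. Observe $x_t$ and draw $q_t$ by Lemma 1 with $s_{\max}=d$, for the rounding scheme defined by steps 2 and 3.
2. In each layer, add one to the visit count of the cell $z$ containing $q_t$. If $z$ is closed and its count is at least $T\cdot\operatorname{price}(z)$, open it permanently. The layer *serves* round $t$ if $z$ is now open.
3. Consider a fixed default point of $Q$ together with the representatives of the cells containing $q_t$ in the serving layers. Announce the one closest to $q_t$, breaking ties by a fixed order.

## 4 Bounding the error of a group

We first prove two properties of a single layer. They control the two terms in Lemma 1(a).

### 4.1 Few open cells and few unserved rounds

**Lemma 2 (A flat inside a tube).** *In a layer of resolution $w$, let $B=B(s,F,k)$, and let $F'$ be a flat of dimension at most $u'\le d$. At most $CP_{s,u'}(k,w)$ cells of $B$ contain a point within $w$ of $F'$.*

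Appendix B proves this covering estimate.

**Lemma 3 (Guarantees of a layer).** *For every sequence $q_1,\ldots,q_T$, layer $(u,M)$ satisfies the following.*

*(a) Every tube $B(s,F,k)$ contains at most $CL_T\min\{P_{s,d}(k,w),\frac TMP_{s,u}(k,w)\}$ open cells.*

*(b) For every flat $F'$ of dimension at most $u$, at most $CM$ unserved rounds have $\operatorname{dist}(q_t,F')\le w$.*

*Proof.* The total weight starts at one. Opening $z$ increases it by exactly $\operatorname{price}(z)$, which is at most the visit count of $z$ divided by $T$. The visit counts sum to at most $T$. Hence $\sum_B\omega_B\le2$ at all times.

Since $(1+1/b)^b\ge2$ for $b\ge1$, it follows that $o_B\le b_B\log_2(2|\mathcal B|)$. Lemma 2, with $F'$ the affine hull of $\Delta$, also gives $|B|\le CP_{s,d}(k,w)$. This proves (a).

Prices never decrease. Considering the last unserved visit to a cell shows that its number of unserved visits is at most $T$ times its final price. Let $Z$ be the set of cells containing a point within $w$ of $F'$. Lemma 2 gives $|Z\cap B|/b_B\le CM/T$ for every tube. With final prices and weights,
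$$T\sum_{z\in Z}\operatorname{price}(z)=T\sum_B\omega_B\frac{|Z\cap B|}{b_B}\le2CM.$$
This proves (b). ∎

### 4.2 Proof of Theorem 3

Work on the event of Lemma 1, where now $\Lambda=O(L)$. Fix a group $g$ of type $(s,m)$. Let $F$ be the flat from Lemma 1(b), and put $D_t=\operatorname{dist}(q_t,F)\le2$.

**Step 1. Bound the cost of rounding.** Let $M\le m$ be a power of two. Layer $(s,M)$ has resolution $w=f_s(M)/M\ge M^{-1/2}$. At most $\Lambda/w^2\le\Lambda M$ rounds of $g$ have $D_t>w$. By Lemma 3(b), the layer serves all but $CM$ of the others. Therefore, for a constant $C_1\ge1$, all but $C_1LM$ rounds of $g$ satisfy
$$\|p_t-q_t\|_1\le2dw\le2d\,f_s(m)/M.$$

Order the values $\|p_t-q_t\|_1$, $t\in g$, decreasingly. For $i>C_1L$, take the largest power of two $M$ with $C_1LM<i$. The display bounds the $i$-th value by $CLf_s(m)/i$. The same bound holds for $i\le C_1L$, since every value is at most two. Summing over $i$ gives
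$$\sum_{t\in g}\|p_t-q_t\|_1\le CL^2f_s(m).\tag{1}$$

**Step 2. Count the forecasts.** Label each round of $g$ by the largest power of two $k\le m$ such that $D_t\le2/\sqrt k$. At most $CLk$ rounds have label $k$. Indeed, if $2k>m$, the whole group has fewer than $2k$ rounds. Otherwise each such round has $D_t^2>2/k$, and Lemma 1(b) applies.

A round with label $k$ receives either the default point or the representative of an open cell of $B(s,F,k)$ in some layer. There are $O(L)$ layers. Lemma 3(a) and the bound on the number of rounds show that the rounds with label $k$ receive at most
$$CL^2\max_{u,M}K_{s,u}\big(k,M,f_u(M)/M\big)$$
distinct forecasts. Apply Cauchy–Schwarz within each label, and sum over the $O(L)$ labels using subadditivity of the square root:
$$\sum_v\sqrt{N_{g,v}}\le CL^{5/2}\max_{k\le m}f_s^\sharp(k).\tag{2}$$
Substituting (1) and (2) into Lemma 1(a) proves the theorem. ∎

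### 4.3 Proof of Theorem 1(ii)

Write $\rho=\rho_\star$, so that $T=\rho^{6+4/d}$, and take $f_s(m)=\rho m^{(s+1)/(s+2)}$. By Theorem 3, it suffices to show $f^\sharp\le f$. This amounts to
$$K_{s,u}(m,M,w)\le\rho^2m^{s/(s+2)}\qquad\text{for }w=\rho M^{-1/(u+2)}.$$

If $m\le\rho^{s+2}$, this follows from $K_{s,u}\le m$. Otherwise $\sqrt m\ge\rho$, and the right side is at least $\rho^{s+2}$. Put $w_0=\rho^{-1-2/d}$. If $w\ge w_0$, then
$$K_{s,u}\le P_{s,d}(m,w)\le w_0^{-s}(w_0\rho)^{-(d-s)}=\rho^{s+2}.$$
If $w<w_0$, then
$$K_{s,u}\le\frac TMw^{-u}=\frac{Tw^2}{\rho^{u+2}}\le\frac{Tw_0^2}{\rho^2}=\rho^2.\qquad∎$$

## 5 The lower bound

The proof applies one lemma on two different instances. On the first, groups of type $(u,M)$ force the learner to use many forecasts. On the second, those forecasts cause large error in a group of type $(s,m)$.

### 5.1 What small calibration error implies

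Let $a\le T$ be a power of two. The *Walsh functions* on $\{0,\ldots,a-1\}$ are the $\pm1$-valued parities of subsets of the binary digits. Suppose each round $t$ in a set $G$ carries labels $z_{t,1},\ldots,z_{t,d}\in\{0,\ldots,a-1\}$. For $0\le k\le d$, let $\mathcal W_k(G)$ consist of $G$ and all sets
$$\{t\in G:\psi(z_{t,j})=\sigma\},\qquad j\le k,\quad\psi\text{ a Walsh function},\quad\sigma\in\{-1,1\}.$$
In particular, $\mathcal W_0(G)=\{G\}$.

**Lemma 4 (Accurate and few forecasts).** *Consider a product instance in which every coordinate of every mean is at least $1/(2n)$. Suppose that, on $G$, we have $\mu_{t,j}=1/n+\gamma z_{t,j}$ for $j\le k$, where $\gamma>0$, and that $\mu_{t,j}$ is constant for $k<j\le d$. If $\mathbb E\operatorname{Err}_g\le\mathcal E$ for all $g\in\mathcal W_k(G)$, then*
$$\mathbb E\sum_{t\in G}\max_{j\le d}|p_{t,j}-\mu_{t,j}|\le C_0L_T\,\mathcal E,\tag{3}$$
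$$\mathbb E\sum_v\sqrt{N_{G,v}}\le C_0L_T^2\,\mathcal E,\tag{4}$$
*where $C_0\ge1$ depends only on $d$.*

Both estimates are variants of results of Collina et al. (2026). Appendix C proves them.

### 5.2 Proof of Theorem 2

Let $\bar m,\bar M,\bar T$ be the largest powers of two not exceeding $m,M,T$. Set
$$\gamma=16C_0L_Tw,\qquad\theta=\frac1{8n^2}.$$

**Step 1. Choose a grid with long and short sides.** Let $a$ and $b$ be the largest powers of two not exceeding $\max\{1,\theta/\gamma\}$ and $\max\{1,\theta/(\gamma\sqrt m)\}$, respectively. Then $b\le a\le T$. List the points of
$$\{0,\ldots,a-1\}^s\times\{0,\ldots,b-1\}^{d-s}$$
lexicographically, with earlier coordinates varying faster.

Put $A_k=a^{\min\{s,k\}}b^{\max\{k-s,0\}}$. The list has $A_d$ points. It splits into consecutive blocks of $A_u$ points, and coordinates $u+1,\ldots,d$ are constant on each block. Keep the first
$$R=\min\{\bar m,\ A_d,\ (\bar T/\bar M)A_u\}$$
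points. Since $A_k\ge cP_{s,k}(m,w)/L_T^d$ for all $k\le d$,
$$R\ge c\,K_{s,u}(m,M,w)/L_T^d.\tag{5}$$

**Step 2. Arrange the rounds and groups.** Let
$$S=\min\{A_u,R,\bar M\},\qquad J=\max\{\bar M/S,\ \bar m/R\}.$$
These are powers of two, and $RJ\le T$. To see the latter, note that $\bar m\le T$, and that $R\bar M/S\le T$ for each of the three possible values of $S$.

Place the first $RJ$ rounds in an array with $R$ rows and $J$ columns. Each round in row $i$ carries the $i$-th grid point as its label $z_t$. Partition the array in two ways:

- into *tiles* of $S$ consecutive rows and $\bar M/S$ consecutive columns, each with $\bar M$ rounds;
- into *strips* of all $R$ rows and $\bar m/R$ consecutive columns, each with $\bar m$ rounds.

The family $\mathcal G$ is the union of $\mathcal W_u(G)$ over tiles $G$ and $\mathcal W_s(H)$ over strips $H$. It has $O(T^2)$ members. If $s=u=0$, each round of the array lies in one tile and one strip, and in no other group. Rounds outside the array belong to no group and have uniform outcomes.

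**Step 3. Tiles force many forecasts on some strip.** Define the product instance $\mathbb P_0$ by
$$\mu_t=\Big(\frac1n,\ldots,\frac1n\Big)+\gamma\sum_{j=1}^dz_{t,j}(e_j-e_n)\tag{6}$$
on the array. Since $\gamma z_{t,j}\le\theta$, all coordinates are at least $1/(2n)$.

Because $S$ divides $A_u$, labels $u+1,\ldots,d$ are constant on each tile $G$. Every member of $\mathcal W_u(G)$ therefore has type $(u,M)$, and its expected error is at most $wM\le2w\bar M$. Apply (3) and sum over the tiles:
$$\mathbb E_0\sum_{t\le RJ}\max_{j\le d}|p_{t,j}-\mu_{t,j}|\le2C_0L_Tw\,RJ=\frac\gamma8RJ.$$
The strips partition the same rounds. Fix a strip $H$ whose contribution to this expectation is at most $\gamma\bar m/8$.

Call a round *accurate* if $\max_{j\le d}|p_{t,j}-\mu_{t,j}|<\gamma/2$. The expected number of inaccurate rounds in $H$ is at most $\bar m/4$. With probability at least $1/2$, the strip therefore has at least $\bar m/2$ accurate rounds.

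The means of distinct rows differ by at least $\gamma$ in one of the first $d$ coordinates. Each forecast value is thus accurate in at most one row, and hence on at most $\bar m/R$ rounds of $H$. Using $\sqrt x\ge x/\sqrt{\bar m/R}$ for $0\le x\le\bar m/R$, we obtain
$$\mathbb P_0\Big(\sum_v\sqrt{N_{H,v}}\ge\tfrac12\sqrt{\bar mR}\Big)\ge\frac12.\tag{7}$$

**Step 4. Flatten that strip.** Define $\mathbb P_1$ by deleting the terms $j>s$ from (6) on the rounds of $H$. All other means are unchanged. Write $\mu_t'$ for the new means, whose coordinates are again at least $1/(2n)$.

For $j>s$ we have $\gamma z_{t,j}\le\theta/\sqrt m$. Thus, for $t\in H$,
$$\operatorname{KL}(\mu_t\|\mu_t')\le\sum_i\frac{(\mu_{t,i}-\mu'_{t,i})^2}{\mu'_{t,i}}\le2n\,\frac{(2d\theta)^2}{m}\le\frac1{8m}.$$
The two product laws have divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

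The contexts and groups are identical in the two instances. The forecasts are therefore the same function of the outcomes and of an independent random seed. So the event in (7) has probability at least $1/4$ under $\mathbb P_1$, and
$$\mathbb E_1\sum_v\sqrt{N_{H,v}}\ge\tfrac18\sqrt{\bar mR}.$$

**Step 5. Convert the forecasts into error.** Under $\mathbb P_1$, every member of $\mathcal W_s(H)$ has type $(s,m)$, and Lemma 4 applies to $H$ with $k=s$. By (4), some $h\in\mathcal W_s(H)$ has
$$\mathbb E_1\operatorname{Err}_h\ge\frac{\sqrt{\bar mR}}{8C_0L_T^2}.$$
Together with (5), this proves the theorem. ∎

### 5.3 Proof of Theorem 1(i)

Use the family from Theorem 2 with
$$s=u=0,\qquad m=\lceil\rho_\star^2\rceil,\qquad M=\lceil T/\rho_\star^2\rceil,\qquad w=\rho_\star/\sqrt M.$$
We may assume $\rho\le\rho_\star$, so that the forecaster satisfies the hypothesis of that theorem. We have $T/M\asymp m$ and
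$$\frac1{w\sqrt m}\asymp\frac{\sqrt T}{\rho_\star^3}=\rho_\star^{2/d}.$$
All three terms of $K_{0,0}(m,M,w)$ therefore have order $m$. Theorem 2 gives $\rho\sqrt m\ge cm/L_T^{2+d/2}$, which is the claim. ∎

## References

- B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
- D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.
- N. Collina, J. Lu, G. Noarov, and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
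- M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. arXiv:2610.07740, 2026.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- L. Hu, K. Tian, and C. Yang. Optimal recalibration of an online predictor. arXiv:2607.19689, 2026.
- Z. Huang, J. Morgenstern, A. Roth, and C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026a.
- Z. Huang, J. Morgenstern, A. Roth, and C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026b.
- W. Koolen. The Pareto regret frontier. *NeurIPS*, 2013.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.
- A. Meyerson. Online facility location. *FOCS*, 2001.
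- G. Noarov, R. Ramalingam, A. Roth, and S. Xie. High-dimensional prediction for sequential decision making. *ICML*, 2025.
- J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695, 2026.
- V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 2005.

## Appendix A. Proof of Lemma 1

**Step 1. Define the tests.** A test $\phi$ is a sequence of maps $\phi_t:Q\to[-1,1]^n$, where $\phi_t$ is known before $q_t$ is drawn. We use two kinds.

- *Noise tests.* For $g\in\mathcal G$, $v\in Q$, $\sigma\in\{-1,1\}^n$ and $\eta\in\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$, let
$$\phi_t(q)=\eta\,g(x_t)\,\mathbf 1\{R_t(q)=v\}\,\sigma.$$
- *Distance tests.* Let $g\in\mathcal G$, and let $F$ be a grid flat of dimension at most $s_{\max}$. By duality, for each $q$ there is $\sigma_F(q)\in[-1,1]^n$ with $\langle\sigma_F(q),z-q\rangle=\operatorname{dist}(q,F)$ for all $z\in F$. Let
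$$\phi_t(q)=\tfrac12\,g(x_t)\operatorname{dist}(q,F)\,\sigma_F(q).$$

Call the resulting family $\Phi$, and put $\lambda=\log(2e|\Phi|/\delta)$. There are at most $|Q|^{s_{\max}+1}$ flats, and $|Q|\le(n^2T+1)^n$. Thus $12\lambda\le\Lambda$ when the constant in $\Lambda$ is large enough.

**Step 2. Pass all tests.** Define
$$W_t=\sum_{\phi\in\Phi}\exp\Big(\sum_{\tau\le t}\Big[\langle\phi_\tau(q_\tau),y_\tau-q_\tau\rangle-\tfrac12\|\phi_\tau(q_\tau)\|_\infty^2\Big]\Big).$$
For a random $y\in\Delta$ with mean $\nu$ and a fixed vector $\xi$, Hoeffding's lemma gives
$$\mathbb E\,e^{\langle\xi,y-\nu\rangle}\le e^{\|\xi\|_\infty^2/2}.\tag{8}$$

Given the past and $x_t$, regard $W_t$ as the payoff of a finite game in which one player chooses $q_t\in Q$ and the other a vertex $y_t$. Against a mixed strategy with mean $\nu$, choose $q_t$ within $1/T$ of $\nu$. By (8), the expected payoff is at most $e^{1/T}W_{t-1}$.

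By the minimax theorem, some distribution of $q_t$ achieves this bound against every vertex. Since $W_t$ is convex in $y_t$, it does so against every $y_t\in\Delta$. The learner draws from this distribution. Conditional independence of $q_t$ and $y_t$ gives $\mathbb EW_T\le e|\Phi|$.

Write $V_\phi=\sum_t\|\phi_t(q_t)\|_\infty^2$. By Markov's inequality, with probability at least $1-\delta/2$, every test satisfies
$$\sum_t\langle\phi_t(q_t),y_t-q_t\rangle\le V_\phi/2+\lambda.\tag{9}$$

Next apply (8) conditionally on $\mathcal F_t^-$ and $q_t$. It shows that $\exp\big(\sum_t\langle\phi_t(q_t),\mu_t-y_t\rangle-V_\phi/2\big)$ has expectation at most one. With probability at least $1-\delta/2$, all of these exponents are at most $\lambda$. Adding (9) gives
$$\sum_t\langle\phi_t(q_t),\mu_t-q_t\rangle\le V_\phi+2\lambda.\tag{10}$$
Work on the event that (9) and (10) hold for all tests.

**Step 3. Prove (a).** Apply (9) to the noise tests and maximize over $\sigma$:
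$$\Big\|\sum_{t\in g:\,p_t=v}(y_t-q_t)\Big\|_1\le\frac{\eta N_{g,v}}2+\frac\lambda\eta.$$
If $N_{g,v}\ge\lambda$, choose $\eta$ between $\frac12\sqrt{\lambda/N_{g,v}}$ and $\sqrt{\lambda/N_{g,v}}$. The right side is then at most $3\sqrt{\lambda N_{g,v}}$. If $N_{g,v}<\lambda$, the trivial bound $2N_{g,v}$ gives the same estimate. Summing over $v$ and using the triangle inequality proves (a).

**Step 4. Prove (b).** The means of $g$ span a linear space of dimension $s_g+1$. Choose among them a basis $\nu_0,\ldots,\nu_{s_g}$ of maximum volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, each mean equals $\sum_i\alpha_i\nu_i$ with $|\alpha_i|\le1$. Summing coordinates gives $\sum_i\alpha_i=1$.

Replace each $\nu_i$ by a grid point within $1/(nT)$, and let $F$ be the affine hull of these points. Every mean of $g$ is within $1/T$ of $F$. With $D_t=\operatorname{dist}(q_t,F)\le2$, inequality (10) for the corresponding distance test yields
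$$\frac12\sum_{t\in g}\Big(D_t^2-\frac{D_t}T\Big)\le\frac14\sum_{t\in g}D_t^2+2\lambda.$$
Hence $\sum_{t\in g}D_t^2\le8\lambda+4\le\Lambda$. The flat may depend on the realized history, because (10) holds for all tests simultaneously. ∎

## Appendix B. Proof of Lemma 2

If $w>1$, there are $O(1)$ cells. Otherwise put $r=\max\{w,k^{-1/2}\}\le1$. For each cell being counted, choose a point of $F'$ within $w$ of it. The chosen points are within $O(1)$ of one another and within $O(r)$ of $F$.

Let $V$ and $V'$ be the direction spaces of $F$ and $F'$. Put $U=V'\cap V^\perp$ and $i=\dim V'-\dim U$, so that $i\le\min\{s,u'\}$. Extend an orthonormal basis of $U$ to one of $V'$.

The inner product with a unit vector of $U$ is constant on $F$. The chosen points therefore vary by $O(r)$ along each basis vector of $U$, and by $O(1)$ along the other $i$ basis vectors. They can be covered by
$$O\big(w^{-i}(r/w)^{u'-i}\big)$$
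sets of diameter $w$, each of which accounts for $O(1)$ cells. Since $r\le1$, this expression is largest at $i=\min\{s,u'\}$, where it is $O(P_{s,u'}(k,w))$. ∎

## Appendix C. Proof of Lemma 4

Include the forecaster's random seed in the filtration, so that $p_t$ is predictable.

**Step 1. Prove (3).** Fix $j\le d$, and take $\operatorname{sign}(0)=1$. Predictability gives
$$\mathbb E\sum_{t\in G}|p_{t,j}-\mu_{t,j}|=\mathbb E\sum_{t\in G}\operatorname{sign}(p_{t,j}-\mu_{t,j})(p_{t,j}-y_{t,j}).\tag{11}$$
If $j>k$, the sign depends only on $p_t$. The right side is then at most $\mathbb E\operatorname{Err}_G\le\mathcal E$.

Now let $j\le k$. For a function $\chi$ on $\{0,\ldots,a-1\}$, put
$$Z_v(\chi)=\sum_{t\in G:\,p_t=v}\chi(z_{t,j})(v_j-y_{t,j}).$$
For each Walsh function $\psi$, the hypothesis gives $\mathbb E\sum_v|Z_v(\psi)|\le2\mathcal E$.

The sum on the right of (11) equals $\sum_v[2Z_v(\mathbf 1_{I_v})-Z_v(1)]$, where $I_v=\{z:1/n+\gamma z\le v_j\}$. This initial segment is a disjoint union of dyadic intervals, with at most one at each depth $i=0,\ldots,\log_2a$.

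Let $\Psi_i$ be the $2^i$ Walsh functions of the leading $i$ digits. The indicator of a dyadic interval $I$ of depth $i$ has the form $2^{-i}\sum_{\psi\in\Psi_i}\pm\psi$. Hence
$$|Z_v(\mathbf 1_I)|\le2^{-i}\sum_{\psi\in\Psi_i}|Z_v(\psi)|.$$
The right side depends on $I$ only through its depth. Summing over $v$ and $i$ bounds (11) by $(4\log_2a+5)\mathcal E$. Summing over $j$ proves (3).

**Step 2. Prove (4).** We use the weak-type square function inequality of Burkholder (1973). A real martingale $(X_t)_{t\le T}$ with $X_0=0$ satisfies
$$\mathbb P\Big(\sum_t(X_t-X_{t-1})^2\ge x^2\Big)\le\frac{3\,\mathbb E|X_T|}x\qquad(x>0).$$

Number the forecast values used on $G$ by order of first appearance. Let $N_i$ count the rounds of $G$ with the $i$-th value, and let $X^{(i)}$ be the sum of $y_{t,1}-\mu_{t,1}$ over these rounds. Both are zero if there is no $i$-th value.

Membership in this set of rounds is predictable, so $X^{(i)}$ is the final value of a martingale. Each of its $N_i$ summands has magnitude at least $1/(2n)$. Therefore $\mathbb P(\sqrt{N_i}\ge x)\le6n\,\mathbb E|X^{(i)}|/x$, and
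$$\mathbb E\sqrt{N_i}=\mathbb P(N_i\ge1)+\int_1^{\sqrt T}\mathbb P(\sqrt{N_i}\ge x)\,dx\le6nL_T\,\mathbb E|X^{(i)}|.$$
Finally,
$$\sum_i|X^{(i)}|\le\operatorname{Err}_G+\sum_{t\in G}|p_{t,1}-\mu_{t,1}|.$$
Taking expectations and using Step 1 proves (4). ∎

## Appendix D. Proof of Theorem 4

Apply Lemma 1 with $s_{\max}=\min\{d,\lfloor\log_2T\rfloor\}$. Write $\Lambda=\ell n$, so that $1\le\ell=O(L^2)$.

**Step 1. Define the rounding scheme.** Keep a set $Z_w\subseteq Q$ of centers for each scale $w=2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. The set $Z_1$ consists of one fixed point, and the others start empty.

For $w<1$, add $q_t$ to $Z_w$ if it is more than $2w$ from every center of $Z_w$ and at least $n/w^2$ of the points $q_1,\ldots,q_t$ lie within $w$ of it. Scale $w$ *serves* round $t$ if, after this update, $Z_w$ has a center within $2w$ of $q_t$. Announce the nearest center at the smallest serving scale. Scale one always serves.

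The radius-$w$ balls around the centers of $Z_w$ are disjoint. Thus $|Z_w|\le Tw^2/n$, and this also holds for $w=1$ because $T\ge n$.

**Step 2. Count the rounds at each scale.** Fix $g$, and put $s=s_g$ and $\varepsilon=(n/T)^{1/(s+2)}$. If $s>\log_2T$, then $\varepsilon\ge1/2$, and the bound $\operatorname{Err}_g\le2T$ suffices. Otherwise let $F$ be the flat from Lemma 1(b).

At most $16\Lambda/w^2$ rounds of $g$ have $\operatorname{dist}(q_t,F)>w/4$. For the other rounds, the nearest points of $F$ lie in a ball of radius three in $F$. A volume bound covers this ball by $(25/w)^s$ balls of radius $w/4$. The corresponding points $q_t$ are therefore covered by $(25/w)^s$ sets of diameter at most $w$.

Each such set contains fewer than $n/w^2$ rounds unserved at scale $w$, since otherwise the last of them would have become a center. The number of rounds of $g$ unserved at scale $w$ is thus at most
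$$\min\Big\{T,\ \frac{(25/w)^sn+16\ell n}{w^2}\Big\}\le\frac{C\ell T\varepsilon^2}{w^2}.$$
For $w\ge25\varepsilon$, this inequality follows from $n=T\varepsilon^{s+2}$. For $w<25\varepsilon$, it follows from the first term of the minimum.

Let $m_w$ count the rounds of $g$ announced at scale $w$. These rounds are unserved at scale $w/2$, unless $w$ is the finest scale, in which case $w\le\varepsilon$. In either case,
$$m_w\le\min\{T,\ C\ell T\varepsilon^2/w^2\}.$$

**Step 3. Sum the errors.** The rounding cost at scale $w$ is at most $2wm_w\le C\sqrt\ell\,T\varepsilon$, by the geometric mean of the two bounds on $m_w$. By Cauchy–Schwarz, the contribution of this scale to the second term of Lemma 1(a) is at most
$$\sqrt{\Lambda\,m_w|Z_w|}\le C\ell T\varepsilon.$$
Summing over the $O(L)$ scales gives $\operatorname{Err}_g\le CL^3T\varepsilon$. ∎

## Appendix E. Proof of Remark 1

Call the groups with $s_g=0$ *flagged*. For each $0\le j\le\log_2T$, fix a maximal $2^{-j}$-separated set $Q_j\subseteq\Delta$.

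On a round in no flagged group, predict the uniform vector. Otherwise choose, among the flagged groups containing the round, one with the largest number $k$ of earlier rounds. Let $j$ be the largest integer with $2^{-j}\ge\min\{1,\sqrt{L/(k+1)}\}$. Predict the point of $Q_j$ nearest to that group's empirical mean, or any point of $Q_0$ if $k=0$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, each such forecast is within $O(2^{-j})$ of $\mu_t$. A flagged group $g$ has a single mean, so it receives $O(1)$ values from each $Q_j$ and $O(L)$ values in all. On its $i$-th round we have $k\ge i-1$. Hence
$$\sum_{t\in g}\|p_t-\mu_t\|_1=O(\sqrt{LT_g}).$$

Apply Azuma's inequality to the successive rounds of $g$ with forecast $v$, and take a union bound over $g$, $v$, the coordinate and the number of such rounds. With probability at least $1-\delta/2$,
$$\Big\|\sum_{t\in g:\,p_t=v}(y_t-\mu_t)\Big\|_1=O(\sqrt{LN_{g,v}})\qquad\text{for all }g,v.$$
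Summing over the $O(L)$ values received by a flagged group, and using Cauchy–Schwarz, gives $\operatorname{Err}_g=O(L\sqrt{T_g})$. ∎
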